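# Networked Restless Bandits without the Network: A Square Law for Random Interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

In a networked restless bandit, each step updates $n$ two-state arms, at most $k$ of them under intervention, and then runs an independent cascade on an undirected graph. Zhang, Sun and Wang introduced this model and found that a graph neural network (GNN) policy beats a network-blind one by a small margin. We ask how large that margin can be.

For monotone arms that respond to intervention, we prove a square law on every undirected network. If the optimal adaptive policy keeps a discounted fraction $x$ of the population active, random interventions keep a fraction $\Omega((1-\gamma)x^2)$ active. For equal rewards and a fixed discount $\gamma$, the worst-case price of ignoring the network is therefore $\Theta(\sqrt{n/k})$. It is of order $n/k$ on directed networks, and also for the Whittle index policy. We then show that policies seeing $d<n/k$ hops have price $\sqrt{n/(k(d+1))}$, up to a factor $(n/k)^{o(1)}$.

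## 1 Introduction

Health programs must repeatedly decide which few people receive an intervention. Restless multi-armed bandits (RMABs) model this decision when people evolve independently (Whittle, 1988). The networked RMAB of Zhang, Sun and Wang (2025) adds spillovers by running a cascade on a contact graph after every step. In their experiment a GNN policy keeps about 82% of the nodes active, against 80–81% for the network-blind Whittle policy. They expect harder instances to widen the gap.

Contact graphs are expensive to collect, so it matters how wide the gap can become. For a single cascade the answer is elementary. The live edges partition the nodes into clusters. If $k$ clusters hold a fraction $x$ of the population, then $k$ random seeds reach a fraction of order at least $x^2$.

This argument does not extend over time, because influence across several steps no longer forms a partition. One node may reach almost all the reward by a deadline at which random interventions have reached almost none (Section 5.3). The optimal policy also reacts to every state it observes.

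We show that under discounting the **square law** nevertheless holds, with no condition on degrees, edge weights or the initial state. The proof traces a random person's possible sources of influence backward in time. On an undirected graph this backward trace has the same law as a forward spread. So either random interventions would have reached the person with appreciable probability, or the optimal intervention that reaches this person tends to reach few others.

We then ask how much a partial view of the network helps. For policies that score nodes by their $d$-hop neighborhoods, as a depth-$d$ GNN does, we give upper and lower bounds with matching exponents. In the worst case, constant depth improves on random interventions by only a constant factor.

## 2 Related Works

**Networked bandits.** Ou et al. (2022) and Herlihy and Dickerson (2023) study other couplings between restless arms. Raman, Shi and Fang (2024) bound the loss of index policies when arms are coupled through the reward. We use the model of Zhang, Sun and Wang (2025), but none of their theorems.

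**Value of network information.** The closest work is by Akbarpour, Malladi and Saberi (2018). They show, for one diffusion on random graph models, that a few extra random seeds can substitute for optimal targeting. Eckles et al. (2022) bound the number of network queries needed to seed one cascade well. Our guarantee covers arbitrary undirected graphs, repeated interventions, nodes that deactivate, and an adaptive benchmark. We know of no earlier guarantee of this kind.

**Independent cascades.** Kempe, Kleinberg and Tardos (2003) use live edges to analyze greedy seeding. Khanna and Lucier (2014) improve the guarantee on undirected graphs, and Sun et al. (2018) treat several rounds. All three assume the graph is known. Our backward trace is the dual process of Harris (1978), and a dynamic version of the reverse reachable sets of Borgs et al. (2014). Its symmetry with the forward spread is the familiar self-duality of the contact process. Lemma 4 adapts the layer exploration of Hammersley (1957).

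**Local policies.** Qu, Wierman and Li (2022) study local policies when influence travels one hop per step, whereas a cascade can cross the whole graph in one step. Loukas (2020) and Gamarnik (2023) derive limits on GNNs from their locality. Our lower bound uses the standard fact that long and short cycles look alike locally, an idea going back to Angluin (1980).

## 3 Problem Setting

### 3.1 Arms and Cascade

The arms are the $n$ nodes of an undirected graph with edge weights $w_e$. At step $t\ge0$ the active set is $S_t$, and the policy chooses a set $A_t$ of at most $k\le n$ nodes. Write $\alpha=k/n$. The initial state $S_0$ is arbitrary.

A node $v$ with state $s\in\{0,1\}$ and action $a\in\{0,1\}$ enters a temporary set $U_t$ independently with probability $p_v(s,a)$. Each edge $e$ is then *live* independently with probability $w_e$. The components of the live graph are called *clusters*, and $S_{t+1}$ is the union of the clusters that meet $U_t$.

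**Assumption 1.** For all $v$ and $s$, $p_v(s,1)\ge p_v(s,0)$.

**Assumption 2.** For all $v$ and $s$, $p_v(1,0)\ge p_v(0,0)$ and $p_v(s,1)\ge\delta>0$.

Assumption 1 is that of Zhang, Sun and Wang. We add Assumption 2, which says that being active does not hurt and that every node can be activated by an intervention. Both hold throughout.

### 3.2 Reward Objective

An active node earns $r(v)\ge0$. We normalize $\sum_v r(v)=1$, so *equal rewards* means $r(v)=1/n$. For $0<\gamma<1$, let
$$J(\pi)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E\,r(S_{t+1})\in[0,1].$$
The usual discounted return is $r(S_0)+\gamma J(\pi)/(1-\gamma)$. Let $J^*$ be the optimum over adaptive policies that know the whole instance. Let $J^0$ be the value of never intervening.

### 3.3 Policies with a Limited View

The *depth-$d$ view* of $v$ is the subgraph induced by the nodes within distance $d$, rooted at $v$ and taken up to isomorphism. It is labelled with edge weights, transition probabilities, rewards, and the history of states and picks.

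**Definition 1 (Depth-$d$ policy).** A depth-$d$ policy builds each action set in $k$ picks, with repeats allowed. Before each pick, one common function assigns every node a nonnegative score from its depth-$d$ view. The function may also depend on $n$, $k$, $\gamma$, the time and shared randomness. The policy then picks a top-scoring node, breaking ties uniformly, or samples a node in proportion to its score.

This includes hill-climbing on the node scores of a depth-$d$ GNN without node identifiers. Depth $0$ means network-blind.

Define $\operatorname{Price}_d$ as the infimum, over depth-$d$ policies, of the worst-case ratio $J^*/J(\pi)$. The worst case is over equal-reward instances with the given $n,k,\gamma,\delta$.

## 4 Methodology

Our basic policy looks at neither the graph nor the state.

**Algorithm 1 (Random Interventions).** At every step, draw $k$ nodes independently from the distribution $r$ and act on them.

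Write $J^{\rm rand}$ for its value.

### 4.1 The Square Law

**Theorem 1 (Square law).** On every undirected network,
$$J^*\le J^0+16\sqrt{\frac{J^{\rm rand}}{\delta(1-\gamma)}},\qquad\text{and hence}\qquad J^{\rm rand}\ge\frac{\delta(1-\gamma)}{289}\,(J^*)^2 .$$

*Proof sketch* (full proof in Appendix A.2). Choose a random node and time, and trace backward the sets of nodes that could have activated it. Let $\varphi(Y)$ be the discounted chance that a spread from $Y$ meets a random intervention.

If the trace visits a set with $\varphi>\theta$, continuing it backward gives Algorithm 1 a chance of at least $\delta\theta$. Such targets therefore have mass at most $J^{\rm rand}/(\delta\theta)$.

For the remaining targets, read $\varphi$ forward in time. It now bounds the chance that influence branching off the trace reaches another sampled target. Sampled targets thus tend to need distinct interventions, and the budget limits their mass to $O(\theta/(1-\gamma))$. Optimizing $\theta$ gives the result. ∎

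With equal rewards we also obtain a bound that does not depend on the discount.

**Theorem 2 (Price of blindness).** With equal rewards,
$$\frac{J^*}{J^{\rm rand}}\le\frac{26}{\delta}\min\left\{\sqrt{\frac{n}{(1-\gamma)k}},\ \Big(\frac nk\Big)^{2/3}\right\}.$$

*Proof sketch* (full proof in Appendix A.3). Algorithm 1 gains at least $\delta\alpha/2$ directly, which with Theorem 1 gives the first bound. For the second, a trace lasting $m\le1/\alpha$ steps meets a random intervention with probability $\Omega(\alpha m)$. For shorter traces, $m$ replaces $1/(1-\gamma)$ in the counting argument. ∎

### 4.2 The Price of Limited Depth

**Theorem 3 (Depth trade-off).** Fix $\gamma$ and $\delta$. For $1\le d+1\le n/k$,
$$\frac{1-\gamma}{63}\sqrt{\frac{n}{k(d+1)}}\ \le\ \operatorname{Price}_d\ \le\ \Big(\frac nk\Big)^{o(1)}\sqrt{\frac{n}{k(d+1)}},$$
where $o(1)\to0$ as $n/k\to\infty$, uniformly in $d$.

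In particular, Theorems 2 and 3 give $\operatorname{Price}_d=\Theta(\sqrt{n/k})$ for each fixed $d$. The upper bound uses the following policy, whose parameters are set in Appendix A.5.

**Algorithm 2 (Depth-$d$ Interventions).** At the start, choose one of the following rules uniformly at random and use it at every step.

1. Run Algorithm 1.
2. For one of the radii $\rho_0,\dots,\rho_N$, draw $k$ nodes independently, in proportion to the probability that their cluster extends that far. Each radius is a separate rule.
3. Hill-climb on the discounted influence computed within bounded neighborhoods.

*Proof sketch* (full proof in Appendices A.4 and A.5). The lower bound hides $k$ long cycles among many short ones.

For the upper bound there are two cases. If one radius rule hits long clusters with constant probability, the remaining influence is local and hill-climbing captures it. Otherwise long clusters are plentiful, and some radius rule earns nearly $\alpha d$. Algorithm 1 earns order $(J^*)^2$, and the geometric mean of these two values is nearly $\sqrt{\alpha d}\,J^*$. ∎

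## 5 Results & Discussion

The examples below start with no active nodes. The first two have equal rewards.

### 5.1 Comparison with the Whittle Index

Let $k\le n/2$ and $n\ge6$. Take $k$ isolated nodes with $p_v(s,a)=a$. Put the other nodes on a cycle with weights $1-1/(2n)$, and give them $p_v(s,a)=a/2$.

For such state-independent arms, the Whittle index is proportional to $p_v(s,1)-p_v(s,0)$. The Whittle policy therefore always picks the isolated nodes and earns $\alpha$. Acting on the cycle earns at least $1/8$, so the ratio is at least $n/(8k)$.

Randomization repairs this. Any policy that spends $\lceil k/2\rceil$ picks as in Algorithm 1 has value at least $\delta(1-\gamma)(J^*)^2/578$, whatever it does with the rest (Appendix A.2).

### 5.2 Directed Networks

Let $p_v(s,a)=a$, and give one hub an arc of weight $1/2$ to every other node. Then $J^*\ge1/2$. A depth-$0$ policy has picked the hub by step $t$ with probability at most $\alpha(t+1)$, so its value is at most $2\alpha/(1-\gamma)$. The square law therefore fails on directed networks, where the price of blindness has order $n/k$.

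### 5.3 Deadlines

Take a center with $h^2$ legs, each a path of $h$ edges of weight $1/2$. Spread the reward evenly over the tips, and let $k=1$ and $p_v(s,a)=\max(s,a)$. The delays along a path are independent geometric variables of mean one.

Acting on the center activates any given tip by time $5h/4$ with probability $1-e^{-\Omega(h)}$. Under Algorithm 1, a tip is active by time $3h/2$ only if it was drawn, or if influence from another drawn tip crossed $2h$ edges. This has probability $O(1/h)+O(h)e^{-\Omega(h)}$.

Over the horizon $3h/2$, the optimal average reward thus stays bounded away from zero, while that of Algorithm 1 tends to zero. So Theorem 1 cannot be proved one horizon at a time. Discounting allows influence to travel in to the center and back out, at the cost of squaring the discount.

## 6 Conclusion & Future Work

On undirected networks, the value of random interventions is at least proportional to the square of the optimum. In the worst case, seeing $d$ hops reduces the resulting price by a factor of about $\sqrt d$.

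These results concern small active fractions and scarce budgets. They give no useful numerical bound for the 202-node experiment of Zhang, Sun and Wang. The upper bound in Theorem 3 also allows arbitrary functions of a neighborhood, and does not show that a particular GNN can learn them.

We do not know whether the factor $1-\gamma$ in Theorem 1 is necessary. Removing it would improve the discount-free exponent in Theorem 2 from $2/3$ to $1/2$. The subpolynomial gap in Theorem 3 is also open.

## References

- M. Akbarpour, S. Malladi, A. Saberi. Diffusion, seeding, and the value of network information. EC, 2018.
- D. Angluin. Local and global properties in networks of processors. STOC, 1980.
- C. Borgs, M. Brautbar, J. Chayes, B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.
- D. Eckles, H. Esfandiari, E. Mossel, M. A. Rahimian. Seeding with costly network information. *Operations Research*, 2022.
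- D. Gamarnik. Barriers for the performance of graph neural networks (GNN) in discrete random structures. *PNAS*, 2023.
- J. M. Hammersley. Percolation processes: lower bounds for the critical probability. *Ann. Math. Statist.*, 1957.
- T. E. Harris. Additive set-valued Markov processes and graphical methods. *Ann. Probab.*, 1978.
- C. Herlihy, J. Dickerson. Networked restless bandits with positive externalities. AAAI, 2023.
- D. Kempe, J. Kleinberg, É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.
- S. Khanna, B. Lucier. Influence maximization in undirected networks. SODA, 2014.
- A. Loukas. What graph neural networks cannot learn: depth vs width. ICLR, 2020.
- G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Math. Programming*, 1978.
- H.-C. Ou et al. Networked restless multi-armed bandits for mobile interventions. AAMAS, 2022.
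- G. Qu, A. Wierman, N. Li. Scalable reinforcement learning for multiagent networked systems. *Operations Research*, 2022.
- N. Raman, Z. R. Shi, F. Fang. Global rewards in restless multi-armed bandits. arXiv:2406.00738, 2024.
- L. Sun, W. Huang, P. S. Yu, W. Chen. Multi-round influence maximization. KDD, 2018.
- P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.
- H. Zhang, Z. Sun, K. Wang. Networked restless multi-arm bandits with reinforcement learning. arXiv:2512.06274, 2025.

## A Technical Appendices

### A.1 Coupling and Time Reversal

Run all policies on the same independent variables. The variables of time $t$ are the live-edge set $L_t$ and a uniform $\xi_{v,t}\in[0,1]$ for each node. Node $v$ enters $U_t$ when $\xi_{v,t}\le p_v(s,a)$. The action $A_t$ depends only on variables before time $t$ and on the policy's private randomness.

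Call $v$ *kept at $t$* if $\xi_{v,t}\le p_v(1,0)$. For $i\le t$, write $(v,i)\leadsto(u,t)$ if there are nodes $v=v_i,v_{i+1},\dots,v_{t+1}=u$ such that

- $v_j$ and $v_{j+1}$ lie in the same $L_j$-cluster for $i\le j\le t$, and
- $v_j$ is kept at $j$ for $i<j\le t$.

The *trace* of a *target* $(u,t)$ is
$$D_j=\{v:(v,j)\leadsto(u,t)\}\quad(0\le j\le t),\qquad D_j=\varnothing\quad(j>t).$$
The target is *served from $i$* if $A_i\cap D_i\ne\varnothing$.

**Lemma 1.** Let $S^0_t$ be the states when no one intervenes. Under any policy:

(a) $S^0_t\subseteq S_t$.

(b) If $v\in U_i$ and $(v,i)\leadsto(u,t)$, then $u\in S_{t+1}$.

(c) If $u\in S_{t+1}\setminus S^0_{t+1}$, then $(u,t)$ is served.

*Proof.* Parts (a) and (b) follow by induction, since $p_v(s',0)\le p_v(s,a)$ whenever $s'\le s$.

For (c), the $L_t$-cluster of $u$ contains a node $v$ that enters $U_t$ under the policy but not without interventions. If $v\in A_t$, we are done. Otherwise Assumption 2 forces $v\in S_t\setminus S^0_t$, so $t\ge1$ and $v$ is kept at $t$. Apply induction to $(v,t-1)$. ∎

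A *random target* has $u\sim r$ and an independent time with law $(1-\gamma)\gamma^t$. Then $J(\pi)=\Pr[u\in S_{t+1}]$. For an optimal policy, Lemma 1(c) gives
$$\Delta:=J^*-J^0\le\Pr[\text{the random target is served}].\tag{1}$$

A *spread* is the following Markov chain on node sets. Keep each current member $v$ with probability $p_v(1,0)$, draw fresh live edges, and move to the union of the clusters meeting the kept set. Paths $\leadsto$ evolve forward in time by this chain.

Because edges are undirected, $D_j$ is the union of the $L_j$-clusters that meet the members of $D_{j+1}$ kept at $j+1$. Hence **the reversed trace $R_s=D_{t-s}$ is also a spread**, started from the cluster of $u$. We regard it as the initial segment of an infinite spread $R$ that is independent of $t$.

Call a policy *oblivious* if its action sets are i.i.d. and independent of all the variables above. Given such a policy $\pi$, run a spread $Y_0=Y,Y_1,\dots$ alongside independent action sets $B_0,B_1,\dots$ of $\pi$. Put
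$$T=\min\{s:Y_s\cap B_s\neq\varnothing\},\qquad\varphi_\pi(Y)=\mathbb E\gamma^T,\qquad\Phi_\pi=\mathbb E\varphi_\pi(R_0),$$
with $\gamma^\infty=0$. For a stopping time $\sigma$ of $R$, ignoring all meetings before $\sigma$ gives
$$\Phi_\pi\ge\mathbb E[\gamma^\sigma\varphi_\pi(R_\sigma)].\tag{2}$$
Also $\Pr[\sigma\le t]=\mathbb E\gamma^\sigma$ for the random target.

**Lemma 2.** A policy whose action sets contain those of an oblivious policy $\pi$ has value at least $\delta\Phi_\pi$.

*Proof.* The actions of $\pi$ serve the random target with probability $\Phi_\pi$. Let $i$ be the latest time from which they serve it, and let $v$ be the first serving node at that time, in a fixed node order. The event that this pair equals a given $(v,i)$ does not depend on $\xi_{v,i}$. With conditional probability $\delta$ we therefore have $\xi_{v,i}\le\delta$, and then $v\in U_i$. Apply Lemma 1(b). ∎

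Below, $\varphi$ and $\Phi$ without subscripts refer to Algorithm 1.

### A.2 Full Proof of the Square Law

Fix $\theta>0$ and $m\in\{1,2,\dots,\infty\}$. Put $H=\lceil1/(1-\gamma)\rceil$ and $M=\min(m,H)$. A target $(u,t)$ is *quietly served from $i$* if it is served from $i$, $t-i<m$, and $\varphi(D_j)\le\theta$ for all $i\le j\le t$.

**Lemma 3 (Counting).** Under any policy, the random target is quietly served with probability at most $32M\theta$.

*Proof.* First consider serving times in the block $[0,H)$. Let $x_t$ be the probability that $(u,t)$, with $u\sim r$, is quietly served from this block.

*Sampling targets.* Set $\lambda=1/(2M\theta)$. For every integer $\ell\ge1$ and every $t\ge0$ with $\lambda\gamma^t\ge\ell$, draw $k$ nodes from $r$. These are the *samples* of layer $\ell$ at time $t$. All samples are independent of each other and of the process. There are $k\lfloor\lambda\gamma^t\rfloor$ samples at time $t$.

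Suppose a sample is quietly served from the block. Assign it to $(v,i)$, where $i$ is its **earliest** quiet serving time in the block and $v$ is the first node of $A_i\cap D_i$. Call the sample *alone* if $(v,i)$ reaches no other sample by $\leadsto$. We claim that an assigned sample is alone with probability at least $1/2$.

*Conditioning.* Fix a sample $(u,t)$ and a time $i$. Expose the following:

- the node $u$, the policy's private randomness, and all variables before time $i$;
- for $i\le j\le t$, the status in $L_j$ of the edges touching $D_j$, and the variables $\xi_{z,j}$ with $z\in D_j$.

This determines the whole trace and the actions $A_0,\dots,A_i$. It therefore determines whether the sample is assigned to $(v,i)$. The trace can be explored backward using only exposed variables, so the unexposed variables remain independent with their original laws.

*Last exit from the trace.* Suppose that $(v,i)$ reaches another sample $(u',t')$ along $v_i,\dots,v_{t'+1}$. Let $j$ be the largest index in $[i,t']$ with $v_j\in D_j$. Then $j\le t$. Also $v_{j+1}\in D_j$, because $D_j$ is a union of $L_j$-clusters.

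For $j<l\le t'$ we have $v_l\notin D_l$, so the $L_l$-cluster of $v_l$ is disjoint from $D_l$. The remainder of the path therefore uses only unexposed variables, and it survives if the exposed ones are replaced by fresh copies.

For this $j$, the conditional probability of such a path is thus at most the probability that an independent spread from $D_j$ contains, at some step $s\ge0$, a sample of time $j+s$. Each layer is distributed as the draws of Algorithm 1 until that layer ends. With $T$ defined for a spread from $D_j$, a union bound over layers gives at most
$$\sum_{\ell\ge1}\Pr[\lambda\gamma^{j+T}\ge\ell]\le\lambda\gamma^j\varphi(D_j)\le\lambda\gamma^j\theta.$$
The sum over $i\le j\le t$ is at most $\lambda M\theta=1/2$. This proves the claim.

*Using the budget.* Samples that are alone are assigned to distinct interventions, and the block contains at most $kH$ interventions. Hence
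$$\tfrac12\sum_t k\lfloor\lambda\gamma^t\rfloor x_t\le kH.$$
When $\lambda\gamma^t\ge1$, the floor is at least $\lambda\gamma^t/2$. The remaining times satisfy $\sum\gamma^t\le H/\lambda$. Therefore
$$\sum_t\gamma^tx_t\le5H/\lambda=10HM\theta.$$

The same argument applies to the block $[bH,(b+1)H)$, using $k\lfloor\lambda\gamma^{t-bH}\rfloor$ samples at each time $t\ge bH$. The bound gains a factor $\gamma^{bH}\le e^{-b}$. Summing over $b$ and using $(1-\gamma)H\le2$ gives probability at most $20\frac{e}{e-1}M\theta\le32M\theta$. ∎

*Proof of Theorem 1.* Let $\sigma$ be the first $s$ with $\varphi(R_s)>\theta$. By (2), $\Pr[\sigma\le t]\le\Phi/\theta$.

A served target is quietly served, or has $\sigma\le t$, or has $t\ge m$ and $R_m\ne\varnothing$. By (1) and Lemma 3,
$$\Delta\le\frac{\Phi}{\theta}+32M\theta+\gamma^m\Pr[R_m\ne\varnothing],\tag{3}$$
where the last term is absent if $m=\infty$. Take $m=\infty$ and optimize $\theta$:
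$$\Delta\le2\sqrt{32H\Phi}\le16\sqrt{\Phi/(1-\gamma)}.\tag{4}$$
Lemma 2 gives $\Phi\le J^{\rm rand}/\delta$, which proves the first inequality. The second follows from $J^0\le J^{\rm rand}\le\sqrt{J^{\rm rand}}$. ∎

For the claim in Section 5.1, note that $\gamma^{\min(T,T')}\le\gamma^T+\gamma^{T'}$. Using $\lceil k/2\rceil$ draws therefore retains at least half of $\Phi$. Lemma 2 and (4) then give the stated bound.

### A.3 Full Proof of Theorem 2

With equal rewards, one step of Algorithm 1 meets a set $Y$ with probability at least $1-e^{-\alpha|Y|}$. In particular $\Phi\ge1-e^{-\alpha}\ge\alpha/2$, so $\sqrt\Phi\le\Phi\sqrt{2/\alpha}$. Inequality (4) now gives
$$\Delta\le\frac{23\Phi}{\sqrt{\alpha(1-\gamma)}}.$$

If $R_m\ne\varnothing$, all earlier sets are nonempty as well. Hence $\Phi\ge\gamma^m\Pr[R_m\ne\varnothing](1-e^{-\alpha m})$. Substitute this into (3), use $M\le m$ and $1/(1-e^{-x})\le1+1/x$, and optimize $\theta$:
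$$\Delta\le\Phi\Big(16\sqrt{m/\alpha}+1+\frac1{\alpha m}\Big).$$
The choice $m=\lceil\alpha^{-1/3}\rceil$ gives $\Delta\le25\alpha^{-2/3}\Phi$. Both bounds of the theorem follow from $J^0\le J^{\rm rand}$ and $\Phi\le J^{\rm rand}/\delta$. ∎

### A.4 Full Proof of the Depth Lower Bound

Let $c=2d+3\le3(d+1)$. It suffices to force a ratio of at least $(1-\gamma)/(36\sqrt{\alpha c})$. This is trivial unless $\alpha c\le1/16$, which we now assume.

Take $k$ *long* cycles of length $g=\lceil\sqrt{c/\alpha}\rceil$. Then $g\ge4c$, $kg\le n/2$ and $\alpha^2g^2\le4\alpha c$. Split the other nodes into *short* cycles with lengths in $[c,2c)$. Let all weights be $1-1/(2n)$, let $p_v(s,a)=a$, and let $S_0=\varnothing$.

All edges are live with probability at least $1/2$. Acting once on each long cycle therefore gives $J^*\ge\alpha g/2\ge\sqrt{\alpha c}/2$.

Now fix a depth-$d$ policy. Call a cycle *touched* once one of its nodes has been picked. All nodes on untouched cycles have the same view, so they are equally likely to be picked. Let $Z_t$ count the long cycles touched by the end of step $t$. We claim that
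$$\mathbb EZ_t\le4\alpha gk(t+1).$$

- If $2ck(t+1)\le n/4$, at least $n/4$ nodes remain on untouched cycles throughout. Each pick then finds a new long cycle with probability at most $4\alpha g$.
- Otherwise $4\alpha g(t+1)>g/(2c)\ge2$, and the claim follows from $Z_t\le k$.

The reward after step $t$ is at most $(2ck+gZ_t)/n$. Consequently
$$J(\pi)\le2\alpha c+\frac{4\alpha^2g^2}{1-\gamma}\le\frac{18\alpha c}{1-\gamma},$$
which gives the required ratio. ∎

These instances satisfy $J(\pi)\le72(J^*)^2/(1-\gamma)$ with $J^*$ arbitrarily small. The exponent $2$ in Theorem 1 is therefore optimal, even among all policies of a fixed depth.

### A.5 Full Proof of the Depth Upper Bound

For one draw of live edges, let $C(v)$ be the cluster of $v$. Let $\operatorname{rad}(v)$ be the largest graph distance from $v$ to a node of $C(v)$. Put
$$b_\rho(v)=\Pr[\operatorname{rad}(v)\ge\rho],\qquad b_\rho(Y)=\sum_{v\in Y}b_\rho(v).$$
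The score $b_\rho(v)$ depends only on the depth-$\rho$ view of $v$.

**Lemma 4 (Long clusters have high scores).** For integers $\rho,q\ge1$ and every node $v$,
$$\Pr\big[\operatorname{rad}(v)\ge2q\rho\ \text{ and }\ b_\rho(C(v))<q\rho/2\big]\le2^{-q}.$$

*Proof.* For $i\ge1$, let $K_i$ be the cluster of $v$ in the subgraph induced by the nodes at distance less than $i$. At stage $i$, expose the edges touching $K_i$. Let $\Lambda_i$ be the set of nodes at distance $i$ with a live edge to $K_i$. These sets are disjoint subsets of $C(v)$, and $\Lambda_i\ne\varnothing$ exactly when $\operatorname{rad}(v)\ge i$.

Consider a live path from $v$ to distance $i+\rho$. After its last visit to $K_i$, it enters $\Lambda_i$ and then travels distance at least $\rho$ on unexposed edges. Given stage $i$, such a path therefore exists with probability at most $b_\rho(\Lambda_i)$.

Call $i$ *poor* if $b_\rho(\Lambda_i)<1/2$. Let $i_1$ be the first poor index, and let $i_{l+1}$ be the first poor index that is at least $i_l+\rho$. Applying the bound at these stopping times gives $\Pr[\Lambda_{i_q+\rho}\ne\varnothing]\le2^{-q}$.

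Outside that event, $\operatorname{rad}(v)\ge2q\rho$ forces $i_q+\rho>2q\rho$. The poor indices in $[1,2q\rho]$ then lie in $q$ intervals of length $\rho$. At least $q\rho$ indices are not poor, so $b_\rho(C(v))\ge q\rho/2$. ∎

**Parameters.** Assume $\alpha\le1/2$, and put
$$\tau=\Big\lceil\frac{\ln(1/\alpha)}{1-\gamma}\Big\rceil,\quad q=\Big\lceil\log_2\frac{2(\tau+1)}{\alpha^2}\Big\rceil,\quad N=\big\lceil\sqrt{\ln(1/\alpha)}\big\rceil,\quad\Gamma=2(\tau+1)(2q)^{N+1}.$$
For fixed $\gamma$, each of $\tau$, $N$, $\Gamma$ and $\alpha^{-1/N}$ is $\alpha^{-o(1)}$. If $d<\Gamma$, Algorithm 1 already meets the bound by Theorem 2. Otherwise set
$$\rho_j=(2q)^j\lfloor d/\Gamma\rfloor,\qquad X_j=\frac1n\sum_vb_{\rho_j}(v),\qquad d'=(\tau+1)\rho_{N+1}.$$
Then $2d'\le d$ and $\rho_1\ge(d+1)/\Gamma$.

**The rules.** For $0\le j\le N$, radius rule $j$ draws $k$ nodes in proportion to $b_{\rho_j}$, or uniformly if $X_j=0$. Write $\varphi_j$ and $\Phi_j$ for its quantities from Appendix A.1. If $X_j>0$, then
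$$\varphi_j(Y)\ge1-\exp\big(-\alpha b_{\rho_j}(Y)/X_j\big).\tag{5}$$

For the hill-climbing rule, work in the subgraph induced by the radius-$d'$ ball around $u$. Let $\hat R^u$ be the spread there, started from the cluster of $u$. Define
$$F(A)=\frac1n\sum_u\sum_{s=0}^{\tau}\gamma^s\Pr[\hat R^u_s\cap A\ne\varnothing].$$
This is a nonnegative combination of coverage functions, so it is monotone and submodular. The marginal gain of a node depends only on its depth-$2d'$ view.

By Nemhauser, Wolsey and Fisher (1978), $k$ greedy picks attain at least $(1-1/e)F^*$, where $F^*=\max_{|A|\le k}F(A)$. For each $s$, this rule satisfies $\Phi_{\rm hc}\ge\gamma^s\Pr[R_s\cap B_s\ne\varnothing]$. A restricted spread is contained in the unrestricted one, so summing over $s$ gives
$$F^*\le2(\tau+1)\Phi_{\rm hc}.\tag{6}$$

All $N+3$ rules are oblivious depth-$d$ policies. Let $W=\max\{\Phi,\Phi_0,\dots,\Phi_N,\Phi_{\rm hc}\}$. By Lemmas 1(a) and 2, Algorithm 2 has value at least $\max\{J^0,\delta W/(N+3)\}$. It remains to prove
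$$\Delta\le\frac{\alpha^{-o(1)}W}{\sqrt{\alpha(d+1)}}.\tag{7}$$

**Case 1: $X_j\le\alpha\rho_{j+1}$ for some $j\le N$.** Let $\sigma$ be the first $s$ with $|R_s|\ge1/\alpha$ or $b_{\rho_j}(R_s)\ge\rho_{j+1}/4$. Divide the served targets into four groups.

1. *Targets with $t>\tau$.* These have probability at most $\alpha$.

2. *Targets with $\sigma\le t$.* By (5) and the bound $\varphi(Y)\ge1-e^{-\alpha|Y|}$, we have $\varphi(R_\sigma)+\varphi_j(R_\sigma)\ge1/5$. By (2), these targets have probability at most $10W$.

3. *Remaining targets whose trace leaves the radius-$d'$ ball around $u$.* Each of the at most $\tau+1$ steps of the trace draws fresh clusters from at most $1/\alpha$ nodes. To leave the ball, one of these nodes must have $\operatorname{rad}\ge\rho_{j+1}$. Its cluster has score below $\rho_{j+1}/4$, because $\sigma>t$. Lemma 4 and a union bound give probability at most $(\tau+1)2^{-q}/\alpha\le\alpha$.

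4. *All other served targets.* Their traces coincide with the restricted ones. Since $A_i$ is independent of the variables from time $i$ onward, their probability is at most $(1-\gamma)\sum_i\gamma^i\,\mathbb EF(A_i)\le F^*$.

Using (1), (6) and $\alpha\le2\Phi$, we get $\Delta\le(2\tau+16)W$. This implies (7), because $\alpha(d+1)\le1$.

**Case 2: $X_j>\alpha\rho_{j+1}$ for all $j\le N$.** Since $X_0\le1$ and $X_N>\alpha$, some $j<N$ has $X_{j+1}\ge\alpha^{1/N}X_j$.

By Lemma 4, $b_{\rho_j}(R_0)\ge\rho_{j+1}/4$ with probability at least $X_{j+1}-2^{-q}\ge X_{j+1}/2$. Inequality (5), with $1-e^{-x}\ge x/2$ for $0\le x\le1$, then gives
$$W\ge\Phi_j\ge\frac{X_{j+1}}2\cdot\frac{\alpha\rho_{j+1}}{8X_j}\ge\frac{\alpha^{1+1/N}(d+1)}{16\Gamma}.$$
Combining this with (4),
$$\Delta\le\frac{16W}{\sqrt{(1-\gamma)W}}\le64\sqrt{\frac{\Gamma\alpha^{-1/N}}{1-\gamma}}\cdot\frac{W}{\sqrt{\alpha(d+1)}}.$$
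This is (7), and the proof of Theorem 3 is complete. ∎
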